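\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb,mathrsfs}
\usepackage{parskip}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\Ex{\mathbf{E}}
\def\Pb{\mathbf{P}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\BB{\mathbb{B}}
\def\UU{\mathbb{U}}
\def\II{\mathbb{I}}
\def\JJ{\mathbb{J}}
\def\GG{\mathbb{G}}
\def\1{\mathbf{1}}

\begin{document}
\title{Hidden Nonlinear Vector AR Process with Small Noises
and Nearly Minimax Adaptive Filter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonlinear autoregressive process in $\RR^d$ with Gaussian state noise of level $b$ is observed for $T$ steps in Gaussian noise of level $\sigma$. The levels $b,\sigma\in(0,1]$ and the initial state are known. The autoregression map is an unknown element of a H\"older ball of order $\beta\ge1$. For $d\ge2$ and a sufficiently large ball, the minimax time-averaged mean square error of approximation of the optimal filter is found for all $T,b,\sigma$, up to a power of $\ln(3T/(b\sigma))$. Reducing the state noise can make the problem much harder. For $\sigma=1$ and decreasing $b$, the rate is first $1/(Tb^d)$ and then $b^{-2}$ times the usual regression rate. For $b=T^{-\alpha}$ with $\alpha\ge\beta/d$, no polynomial rate is possible. The upper bound is attained by a preliminary predictor with a Bayesian correction. The lower bound uses a smooth map which shows the fine digits of its state to the noisy sensor and magnifies a small unknown perturbation.
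\end{abstract}

\section{Introduction}

Consider the partially observed system in $\RR^d$
\begin{align}
X_t&=Y_{t-1}+\sigma\,w_t,\qquad t=1,2,\ldots,\label{obs}\\
Y_t&=S(Y_{t-1})+b\,v_t,\qquad Y_0=0.\label{state}
\end{align}
At time $t$ only $X^t=(X_1,\ldots,X_t)$ is available. The vectors $w_t,v_t$ are independent and standard Gaussian. The levels $b,\sigma\in(0,1]$ are known and the map $S$ is not. The optimal filter
\[
m(S,t)=\Ex_S\left(Y_t\,|\,X^t\right)=\Ex_S\left(S(Y_{t-1})\,|\,X^t\right)=\Ex_S\left(X_{t+1}\,|\,X^t\right)
\]
therefore has to be replaced by an {\it adaptive filter}, that is, by a sequence of statistics $\bar m_t=\bar m_t(X^t)$.

Fix $\beta\ge1$ and $L>0$, and let $\beta_0$ be the largest integer smaller than $\beta$. We denote by $\Theta=\Theta(\beta,L)$ the set of maps $S:\RR^d\to\RR^d$ satisfying the following condition.

$\mathscr A$: {\it The components of $S$ and their partial derivatives up to order $\beta_0$ are bounded by $L$. The derivatives of order $\beta_0$ are H\"older with exponent $\beta-\beta_0$ and constant $L$.}

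No contraction or mixing rate is assumed, so the dynamics may be chaotic. The object of study is the minimax risk
\[
{\cal R}(T,b,\sigma)=\inf_{\bar m}\ \sup_{S\in\Theta}\ \frac1T\sum_{t=1}^T\Ex_S\left\|\bar m_t-m(S,t)\right\|^2 .
\]
Each summand equals $\Ex_S\|\bar m_t-Y_t\|^2-\Ex_S\|m(S,t)-Y_t\|^2$. Thus ${\cal R}$ is the price of not knowing the dynamics.

Our starting point is the work of Kutoyants \cite{Kut23} on the scalar linear model with finitely many unknown parameters. There a preliminary estimator is improved by a one-step correction and substituted in the Kalman equations. For unknown $b$ the resulting error is of order $1/t$ with the smallest possible constant. Related parametric problems in continuous time have been treated separately in three limits: small noise in both equations \cite{Kut94,KZ21}, small noise in the observations \cite{Kut22}, and large samples \cite{Kut23a}. Here the whole map is unknown and $T,b,\sigma$ vary freely. This brings in a fourth limit, in which a nearly deterministic system is watched for a long time through a noisy sensor.

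Put
\begin{align}
&\ell=\ln\frac{3T}{b\sigma},\qquad s=\min(b,\sigma),\qquad \tau=\max\left(b,\sigma,T^{-\beta/d}\right),\nonumber\\
&\varphi=\min\left\{1,\ \frac1{Ts^d},\ \left(Tb^{d/\beta}\right)^{-\frac{2\beta}{2\beta+d}}\right\}.\label{phi}
\end{align}
Theorems \ref{T1} and \ref{T2} show that for $d\ge2$, $\beta\ge1$ and $L\ge L_0(\beta,d)$,
\begin{equation}\label{main}
C^{-1}\ell^{-C}\left(\frac1T+\tau^2\varphi\right)\ \le\ {\cal R}(T,b,\sigma)\ \le\ C\ell^{C}\left(\frac1T+\tau^2\varphi\right)
\end{equation}
for all $T\ge1$ and $b,\sigma\in(0,1]$, with $C=C(d,\beta,L)$. The upper bound holds for every $d\ge1$ and $L>0$.

For $b=1$ and $\sigma=1/T$, formula \eqref{main} gives the classical rate $T^{-2\beta/(2\beta+d)}$ of nonparametric regression \cite{St82}. For $b=\sigma=1$ it gives the parametric rate up to logarithms. In the fourth limit, take $\sigma=1$ and $b=T^{-\alpha}$. Then ${\cal R}=T^{-\varkappa(\alpha)+o(1)}$, where
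\[
\varkappa(\alpha)=\begin{cases}
1-\alpha d, & 0\le\alpha\le \dfrac1{2\beta+d-2},\\[3mm]
\dfrac{2(\beta-\alpha d)}{2\beta+d}, & \dfrac1{2\beta+d-2}\le\alpha\le\dfrac\beta d,\\[3mm]
0, & \alpha\ge\dfrac\beta d .
\end{cases}
\]
In regression with noise level $b$ the rate is $(b^2/T)^{2\beta/(2\beta+d)}$, which improves as $b$ decreases. In the middle range above, the rate of adaptive filtering is this quantity multiplied by $b^{-2}$, and it deteriorates as $b$ decreases.

The reason is as follows. A small change of $S$ can be hidden by the state noise, and the dynamics can then magnify it about $\sigma/b$ times before the sensor notices. This helps the optimal filter if it knows at which point the change acted, with a precision far below $\sigma$. The main work is to construct a single map which provides both the magnification and this knowledge, with derivatives bounded uniformly in $T,b,\sigma$.

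Let us recall the closest results. Polylogarithmic regret with respect to the Kalman filter of an unknown linear system was obtained in \cite{TP23}. Han, Jiang and Wu \cite{HJW24} found the minimax prediction rate for hidden Markov chains with finitely many states. For independent hidden values, nearly parametric rates are known from empirical Bayes theory \cite{JZ09,CW26}. Dogariu, Brahmbhatt and Hazan \cite{DBH25} bound the prediction error for unknown deterministic nonexpansive systems. Park and Tu \cite{PT26} bound the loss due to a short observation window in nonlinear systems with a known law, and leave the sample complexity of learning open. We know of no earlier result giving the joint dependence of the minimax risk on $T$, $b$ and $\sigma$.

Several tools are borrowed. These are the halving algorithm \cite{Li88} and its use on many scales (cf.\ \cite{DG22}), mixtures over a net \cite{YB99}, moment matching for Gaussian mixtures \cite{GV01}, and Assouad's method \cite{Ts09}. The idea that a smooth map can run a program on the digits of its state goes back to Moore \cite{Mo90}. Lalley \cite{La99} showed that a chaotic orbit can be recovered under small bounded noise, but in general not under Gaussian noise. The waiting periods of Section \ref{S5} are introduced to overcome this obstacle.

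The proof of \eqref{main} has the following steps.
{\it
\begin{enumerate}
\item Construct a preliminary predictor whose error is rarely much larger than $\tau$ (Section \ref{S2}).
\item Approximate the laws of the observations by finite families (Section \ref{S3}).
\item Correct the preliminary predictor with the help of these families (Section \ref{S4}).
\item Construct the least favorable systems (Section \ref{S5}).
\item Deduce the lower bound for all adaptive filters (Section \ref{S6}).
\end{enumerate}
}

Below $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, $y^{(1)}$ is the first coordinate of $y$, and $e_1$ is the first basis vector. The $L_1$ distance between laws is $\|\cdot\|_1$. Positive constants $c,C$ depend only on $d,\beta,L$. A quantity is called {\it negligible} if it is at most $Ce^{-c\ell^2}$. Since $T,b^{-1},\sigma^{-1}\le e^\ell$, it stays negligible after multiplication by fixed powers of these numbers.

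The filter $\bar m_t=0$ gives ${\cal R}\le dL^2$. If $L\ge1$, the maps $S\equiv\pm e_1$ belong to $\Theta$ and give the same law of $X_1$, so
\begin{equation}\label{triv}
{\cal R}\ge 1/T .
\end{equation}
These two bounds settle the case of bounded $\ell$. From now on $\ell$ exceeds a sufficiently large constant.

\section{Preliminary predictor}\label{S2}

Let $\Omega$ be the event that $|v_t|\le\ell$ and $|w_t|\le\ell$ for all $t\le T+1$. Its complement has negligible probability. On $\Omega$ all $X_t,Y_t$, $t\le T+1$, lie in $\KK=[-L-2\ell,L+2\ell]^d$.

By the Kolmogorov--Tikhomirov theorem \cite{KT61}, a H\"older ball on the unit cube has $\varepsilon$-entropy at most $C\varepsilon^{-d/\beta}$ in the uniform norm, for $\varepsilon\le1$. Covering $\KK$ by unit cubes, we obtain for every $\varepsilon>0$ an $\varepsilon$-net $\Theta_\varepsilon\subset\Theta$ for the uniform norm on $\KK$ with
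\begin{equation}\label{KT}
\ln\#\Theta_\varepsilon\le C\ell^d\left(1+\varepsilon^{-d/\beta}\right).
\end{equation}

\begin{lemma}\label{L1}
Put $\rho=4\tau\ell^2$. There exist statistics $m_t^\circ=m_t^\circ(X^t)$ such that for all $S\in\Theta$
\[
\sum_{t=1}^T\Ex_S\left[\|X_{t+1}-m_t^\circ\|^2\,\1_{\{|X_{t+1}-m_t^\circ|>\rho\}}\right]\le\ell^C\left(1+\tau^{2-d/\beta}\right).
\]
\end{lemma}

\begin{proof}
The maps in $\Theta$ are uniformly Lipschitz. Hence on $\Omega$
\begin{equation}\label{reg}
|X_{t+1}-S(X_t)|\le|S(Y_{t-1})-S(X_t)|+b\ell+\sigma\ell\le\tau\ell^2,\qquad 1\le t\le T.
\end{equation}
Let $\varepsilon_j=2^{-j}\ell^2$ for $0\le j\le j_*$, where $j_*\le2\ell$ is the last index with $\varepsilon_j\ge\tau\ell^2$.

Fix a level $j\ge1$. Say that $S'\in\Theta_{\varepsilon_j}$ {\it survives} at time $t$ if $|X_{i+1}-S'(X_i)|\le2\varepsilon_j$ for all $1\le i<t$. Let $p_{t,j}$ be the coordinatewise median of the values $S'(X_t)$ over the survivors, or $0$ if there are none. Say that level $j$ {\it errs} at time $t$ if $|X_{t+1}-p_{t,j}|>2\varepsilon_j$. An error removes at least half of the survivors. On $\Omega$, by \eqref{reg}, the element nearest to $S$ is never removed. So on $\Omega$ level $j$ errs at most $\log_2\#\Theta_{\varepsilon_j}$ times.

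Put $a_{t,0}=0$, and let $a_{t,j}$ be the projection of $p_{t,j}$ on the cube $\{a:|a-a_{t,j-1}|\le6\varepsilon_j\}$. Define $m_t^\circ=a_{t,j_*}$. On $\Omega$ we have $|X_{t+1}-a_{t,0}|\le2\varepsilon_0$. By induction, if the levels $1,\ldots,j$ do not err, then $a_{t,j}=p_{t,j}$. If no level errs, it follows that $|X_{t+1}-m_t^\circ|\le2\varepsilon_{j_*}\le\rho$. If $j$ is the first level which errs, then
\[
|X_{t+1}-m_t^\circ|\le2\varepsilon_{j-1}+6\sum_{i\ge j}\varepsilon_i\le16\varepsilon_j .
\]
By \eqref{KT}, the contribution of $\Omega$ to the sum is at most
\[
C\ell^d\sum_{j=1}^{j_*}\left(\varepsilon_j^2+\varepsilon_j^{2-d/\beta}\right)\le\ell^C\left(1+\tau^{2-d/\beta}\right).
\]
We always have $|m_t^\circ|\le6\ell^2$. The contribution of the complement of $\Omega$ is therefore negligible, by the Cauchy--Schwarz inequality.
\end{proof}

\section{Kullback--Leibler informations}\label{S3}

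Let $K(S,S')$ be the Kullback--Leibler information between the laws of $X^{T+1}$ under $S$ and $S'$. It does not exceed the information between the laws of the hidden paths:
\begin{equation}\label{KL}
K(S,S')\le\frac1{2b^2}\sum_{t=1}^T\Ex_S\left\|S(Y_{t-1})-S'(Y_{t-1})\right\|^2 .
\end{equation}
For a finite set ${\cal N}\subset\Theta$ define
\[
D({\cal N})=\ln\#{\cal N}+\sup_{S\in\Theta}\,\min_{S'\in{\cal N}}K(S,S').
\]
We give two choices of ${\cal N}$.

\subsection{Approximation of the map}

\begin{proposition}\label{P1}
There is a set ${\cal N}$ with $D({\cal N})\le C\ell^d\,T\left(Tb^{d/\beta}\right)^{-\frac{2\beta}{2\beta+d}}$.
\end{proposition}

\begin{proof}
The probability $\Pb_S(Y_t\notin\KK)$ is negligible. Hence \eqref{KT} and \eqref{KL} give
\[
D(\Theta_\varepsilon)\le C\ell^d\varepsilon^{-d/\beta}+CT\varepsilon^2b^{-2},\qquad\varepsilon\le1 .
\]
Take $\varepsilon=(b^2/T)^{\beta/(2\beta+d)}$.
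\end{proof}

\subsection{Approximation of local moments}

\begin{proposition}\label{P2}
There is a set ${\cal N}$ with $D({\cal N})\le C\ell^{3d+1}s^{-d}$.
\end{proposition}

\begin{proof}
Write $bv_t=b_1v_t'+b_1v_t''$, where $b_1=b/\sqrt2$ and $v_t',v_t''$ are independent standard Gaussian vectors. Put $Z_t=S(Y_{t-1})+b_1v_t'$. Let $\phi_a$ be the density of ${\cal N}(0,a^2I_d)$. The pair $(X_t,Z_t)$ is a Markov chain. Given $Z_t=z$, the density of $(X_{t+1},Z_{t+1})$ is
\[
k_S(z;x,z')=\int\phi_{b_1}(y-z)\,\phi_\sigma(x-y)\,\phi_{b_1}(z'-S(y))\,{\rm d}y=\sum_\Delta k_{S,\Delta}(z;x,z').
\]
Here $\Delta=y_\Delta+[0,s)^d$ with $y_\Delta\in s\mathbb Z^d$, and $k_{S,\Delta}$ is the integral over $\Delta$.

Let $a_\Delta$ be a point of $s\mathbb Z^d$ nearest to $S(y_\Delta)$. For $y\in\Delta$ put
\[
U=(U',U'')=s^{-1}\left(y-y_\Delta,\ S(y)-a_\Delta\right).
\]
By the Lipschitz property, $|U|\le C_0$ for a constant $C_0\ge1$. Expanding the squares in the three exponents gives
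\[
k_{S,\Delta}=s^d\,\Phi_\Delta\int e^{\langle\lambda,U\rangle}\mu_{S,\Delta}({\rm d}U),
\]
where
\begin{align*}
\Phi_\Delta&=\phi_{b_1}(y_\Delta-z)\,\phi_\sigma(x-y_\Delta)\,\phi_{b_1}(z'-a_\Delta),\\
\lambda&=\left(\frac{2s(z-y_\Delta)}{b^2}+\frac{s(x-y_\Delta)}{\sigma^2},\ \frac{2s(z'-a_\Delta)}{b^2}\right).
\end{align*}
The measure $\mu_{S,\Delta}$ is the law of $U$ for $y$ uniform on $\Delta$, weighted by the factor $\exp\left(-s^2\|U\|^2/b^2-s^2\|U'\|^2/(2\sigma^2)\right)$. Since $s=\min(b,\sigma)$, its mass lies in $[c,1]$, and
\begin{equation}\label{lam}
\Lambda:=\sum_i|\lambda_i|\le C\left(\frac{|z-y_\Delta|}b+\frac{|x-y_\Delta|}\sigma+\frac{|z'-a_\Delta|}b\right).
\end{equation}

Let $p=\lceil\ell\rceil$. The {\it signature} of $S$ lists, for each cube $\Delta$ meeting $\KK$, the point $a_\Delta$ and the moments of $\mu_{S,\Delta}$ of degree at most $p$, rounded down to multiples of $2^{-p}$. Let ${\cal N}$ contain one map for each signature which occurs in $\Theta$. There are at most $C(\ell/s)^d$ cubes, so
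\[
\ln\#{\cal N}\le C(\ell/s)^d\left(d\ln(C/s)+Cp\,(p+1)^{2d}\right)\le C\ell^{3d+1}s^{-d}.
\]
It remains to show that $K(S,S')\le C$ when $S$ and $S'$ have the same signature.

For a cube meeting $\KK$, the Taylor series of the exponential gives
\[
\left|\int e^{\langle\lambda,U\rangle}\,{\rm d}(\mu_{S,\Delta}-\mu_{S',\Delta})\right|\le2^{-p}e^\Lambda+2\sum_{j>p}\frac{(C_0\Lambda)^j}{j!}\le3\cdot2^{-p}e^{2C_0\Lambda}.
\]
Also $\int e^{\langle\lambda,U\rangle}{\rm d}\mu_{S',\Delta}\ge ce^{-C_0\Lambda}$. The functions $k_{S,\Delta}$ and $k_{S',\Delta}$ have the same integral over $(x,z')$. Using $\ln x\le x-1$ and then \eqref{lam}, we get
\begin{align*}
\iint k_{S,\Delta}\ln\frac{k_{S,\Delta}}{k_{S',\Delta}}
&\le\iint\frac{(k_{S,\Delta}-k_{S',\Delta})^2}{k_{S',\Delta}}
\le C4^{-p}s^d\iint\Phi_\Delta e^{5C_0\Lambda}\\
&\le C4^{-p}s^d\,\phi_{b_1}(y_\Delta-z)\,e^{C|y_\Delta-z|/b}.
\end{align*}
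Since $s\le b$, the sum of these bounds over $\Delta$ is at most $C4^{-p}\le C/T$, uniformly in $z$.

For the other cubes, convexity bounds the same integral by $Cb^{-2}\int_\Delta\phi_{b_1}(y-z)\,{\rm d}y$. At $z=Z_t$ the expectation of the sum of these terms is at most $Cb^{-2}\Pb_S(Y_t\notin\KK)$, which is negligible.

By the log-sum inequality, each transition of the chain contributes at most $C/T$ to the information. The initial pair contributes $\|S(0)-S'(0)\|^2/b^2\le Cs^2/b^2\le C$. Hence $K(S,S')\le C$.
\end{proof}

\section{Adaptive filter}\label{S4}

Of the two sets in Propositions \ref{P1} and \ref{P2}, let ${\cal N}$ be the one with the smaller $D({\cal N})$. Let $\mathbf Q$ be the average of the laws of $X^{T+1}$ over $S'\in{\cal N}$. Denote by $q_t$ the conditional density of $X_{t+1}$ given $X^t$ under $\mathbf Q$. The adaptive filter is
\begin{equation}\label{filter}
m_t^\star=m_t^\circ+\int_{|x-m_t^\circ|\le\rho}\left(x-m_t^\circ\right)q_t(x)\,{\rm d}x .
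\end{equation}
For the bounded values of $\ell$ set aside in the introduction, we put $m_t^\star=0$.

\begin{theorem}\label{T1}
Let $d\ge1$, $\beta\ge1$ and $L>0$. For all $T\ge1$ and $b,\sigma\in(0,1]$,
\[
\sup_{S\in\Theta}\frac1T\sum_{t=1}^T\Ex_S\left\|m_t^\star-m(S,t)\right\|^2\le C\ell^C\left(\frac1T+\tau^2\varphi\right).
\]
\end{theorem}

\begin{proof}
Let $p_t$ be the conditional density of $X_{t+1}$ given $X^t$ under $S$. Its mean is $m(S,t)$. Therefore
\[
\|m_t^\star-m(S,t)\|\le\sqrt d\,\rho\,\|p_t-q_t\|_1+\Ex_S\left(\|X_{t+1}-m_t^\circ\|\,\1_{\{|X_{t+1}-m_t^\circ|>\rho\}}\,\big|\,X^t\right).
\]
For every $S'\in{\cal N}$, the measure $\#{\cal N}\cdot\mathbf Q$ is at least the law of $X^{T+1}$ under $S'$. So the information between the true law and $\mathbf Q$ is at most $D({\cal N})$. Pinsker's inequality and the chain rule give
\[
\sum_{t=1}^T\Ex_S\|p_t-q_t\|_1^2\le\min\{4T,\,2D({\cal N})\}\le\ell^C\,T\varphi .
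\]
Together with Lemma \ref{L1}, this yields
\[
\sum_{t=1}^T\Ex_S\|m_t^\star-m(S,t)\|^2\le\ell^C\left(T\tau^2\varphi+1+\tau^{2-d/\beta}\right).
\]
Finally, the number $z=\tau^{-d/\beta}/T$ satisfies $z\le1$, $z\le(Ts^d)^{-1}$ and $z\le(Tb^{d/\beta})^{-1}$. Since $z\le z^{2\beta/(2\beta+d)}$, it follows that $z\le\varphi$. Thus $\tau^{2-d/\beta}\le T\tau^2\varphi$.
\end{proof}

\section{Least favorable systems}\label{S5}

In this section $d\ge2$ and $b\le\ell^{-33}$. We write a state as $y=(x,u)\in\RR\times\RR^{d-1}$ and put
\[
\II=\left[-\tfrac14,\tfrac14\right],\qquad\JJ=\left[-\tfrac14,\tfrac{17}4\right],\qquad\UU=[-3,3]^{d-1}.
\]

\subsection{A smooth timer}

The following map holds a point in $\JJ$ for a prescribed number of steps and then releases it with its offset preserved.

\begin{lemma}\label{L2}
For every integer $n\ge5$ there is a smooth map $g_n:\RR\to\RR$ such that $g_n(x)-x$ and each of its derivatives are bounded uniformly in $x$ and $n$, and the following holds. Let
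\[
x_{j+1}=g_n(x_j)+\epsilon_j,\qquad|\epsilon_j|\le\epsilon,\qquad|x_0|+n^2\epsilon\le\tfrac14 .
\]
Then:

(i) $x_0,\ldots,x_{n-1}\in\JJ$ and $|x_n-5-x_0|\le n^2\epsilon$.

(ii) For fixed $\epsilon_0,\epsilon_1,\ldots$ we have $0<\partial x_j/\partial x_0\le e^{Cn^2\epsilon}$ for $j\le n$, and $\partial x_n/\partial x_0\ge e^{-Cn^2\epsilon}$.
\end{lemma}

\begin{proof}
Fix a smooth function $\chi$ with values in $[0,1]$, supported in $(1,4)$ and equal to $1$ on $[2,3]$. Put $V=1-(1-a)\chi$. Choose $a\in(0,1]$ so that $\int_1^4{\rm d}x/V(x)=n-2$. Then $a\ge1/n$. Let $g_n$ be the time-one map of the equation $\dot x=V(x)$. The function $V$ and each of its derivatives are bounded uniformly in $a$, so the same holds for $g_n(x)-x$.

Let $\Gamma$ be the solution with $\Gamma(0)=0$. Then $g_n(\Gamma(z))=\Gamma(z+1)$ and
\[
\Gamma(z)=z\ \ (z\le1),\qquad\Gamma(z)=z-n+5\ \ (z\ge n-1),\qquad\tfrac1n\le\Gamma'\le1,\qquad|(\ln\Gamma')'|\le C .
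\]
The numbers $z_j=\Gamma^{-1}(x_j)$ satisfy $z_0=x_0$ and $|z_{j+1}-z_j-1|\le n\epsilon$. This gives (i). Moreover,
\[
\frac{\partial z_{j+1}}{\partial z_j}=\frac{\Gamma'(z_j+1)}{\Gamma'(z_{j+1})}\in\left[e^{-Cn\epsilon},e^{Cn\epsilon}\right].
\]
Since $\Gamma'\le1$ and $\Gamma'(z_0)=\Gamma'(z_n)=1$, we obtain (ii).
\end{proof}

\subsection{Construction of the map}

Put
\[
H=\lceil\ell^{11}\rceil,\qquad r=b\ell^{24},
\]
and define the integer $k$ by $(2\ell)^{-1}<2^kb\sqrt{H+1}\le\ell^{-1}$. Then $5\le k\le2\ell$. A second integer $n\in[5,2\ell]$ will be chosen later. Let $q(u)=2u^2-1$. Fix a smooth function $\omega:\RR\to[-2,2]$ with $\omega(u)=u$ on $[-1,1]$. Both functions act on vectors coordinatewise.

Define $F(x,u)$ for $u\in\UU$ by the table
\[
\begin{array}{c|l|l|c}
\text{stage}&\text{range of }x&F(x,u)&\text{visits}\\ \hline
1&\JJ&\left(g_k(x),\ \omega(2u)\right)&k\\
2&5+\II&\left(6+u^{(1)}/24,\ u\right)&1\\
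3&6+\JJ&\left(6+g_n(x-6),\ \omega(q(u))\right)&n\\
4&11+\II&\left(x+1,\ 0\right)&1\\
5&12+\JJ&\left(12+g_k(x-12),\ \omega(2u)\right)&k\\
6&17+\II&\left(18+2^{1-n},\ u\right)&1\\
7&18+[-\frac14,\frac54]&\left(2x-18,\ \omega(q(u))\right)&n\\
8&20+\II&(0,\ 0)&1
\end{array}
\]
Stage 1 magnifies the state noise into a random number, stage 2 stores this number in $x$, and stage 3 displays its digits. Stages 4 and 5 produce a fresh random $u$. The unknown perturbation will act at stage 6. Stage 7 magnifies the perturbation and displays the digits of $u$. Stage 8 resets the system.

To make the digits legible through the noise, we insert a waiting period between consecutive applications of $F$. Put
\begin{align*}
S_0(x,u)&=\left(100\,g_H(x/100),\ u\right)&&\text{on the {\it waiting box} }[-25,425]\times\UU,\\
S_0(500+x,u)&=F(x,u)&&\text{on the eight {\it working boxes}.}
\end{align*}
The nine boxes are fixed and lie at distance at least $1/2$ from one another. We multiply each formula by a fixed smooth cutoff, equal to $1$ on its box and vanishing outside the $1/5$-neighborhood of that box, and add the results. This extends $S_0$ to $\RR^d$. By Lemma \ref{L2}, the map $S_0$ and each of its derivatives are bounded {\it uniformly in} $H,k,n$.

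Let $\BB=(517+\II)\times\UU$ be the box of stage 6. We consider maps
\begin{equation}\label{pert}
S=S_0+\Psi e_1,\qquad\Psi=0\text{ outside }\BB,\qquad|\Psi|\le\delta,\qquad2^n(\delta+2r)\le\tfrac18 .
\end{equation}
The process starts at $Y_0=520e_1$. A translation of coordinates turns this into $Y_0=0$ and changes the H\"older constant by a bounded amount.

We study the {\it truncated system}, in which every coordinate of every $v_t$ is conditioned to lie in $[-\ell,\ell]$. The noises $w_t$ are unchanged. Its probability and expectation are denoted by $\tilde\Pb$ and $\tilde\Ex$. Over $T$ steps, or over $\ell^{13}$ steps, its law is at negligible $L_1$ distance from the original law.

\begin{lemma}\label{L3}
In the truncated system the process is in a working box exactly at the times divisible by $H+1$. It runs cyclically through stages 1--8, with the numbers of visits shown in the table. The length of a cycle is $N=(H+1)(2k+2n+4)\le\ell^{13}$, and the cycles $(Y_{(j-1)N+1},\ldots,Y_{jN})$, $j\ge1$, are independent and identically distributed.

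Let $Y_*$ be the state at stage 6 of a cycle. As functions of the noises, $Y_*$ and the $u$-components of all states do not depend on $\Psi$. The point $Y_*$ is at distance at least $1/10$ from the boundary of $\BB$, and its density is at most $\ell^{30d}$.
\end{lemma}

\begin{proof}
Suppose that the process is in a working box and that $S$ takes there a value $(x,u)$ with $-1\le x\le21$ and $|u|\le5/2$. The next state is $(x,u)+bv$. Apply Lemma \ref{L2} to the first coordinate divided by $100$, with $\epsilon=b\ell/100$. The process spends $H$ steps in the waiting box and then arrives at
\[
(500+x,u)+\xi,\qquad|\xi|\le(H^2+1)b\ell\le r .
\]
The $u$-part of $\xi$ is $b$ times a sum of $H+1$ noise vectors. At these $H+1$ times the $u$-component is within $r$ of its final value.

Thus, after subtraction of $500e_1$, the successive states in the working boxes follow the map of the table, with $\Psi$ added at stage 6 and with errors $\xi$ bounded by $r$. The table shows that $|u|\le2+2r$ throughout.

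We follow one cycle, using Lemma \ref{L2} with $\epsilon=r$ and noting that $\ell^2r\le\ell^{-7}$. After the reset there are $k$ visits to stage 1 and one to stage 2. Let $\zeta$ be the $u$-component at stage 2. The offset $\zeta^{(1)}/24$ is then carried through stages 3--5, with total error at most $C\ell^2r$. Let $\zeta'$ be the $u$-component at stage 6. Then
\begin{equation}\label{Yo}
|Y_*-Y^\circ|\le b\ell^{27},\qquad Y^\circ=\left(517+\zeta^{(1)}/24,\ \zeta'\right).
\end{equation}
This also gives the distance from the boundary of $\BB$.

At the next $n+1$ visits, $x-18$ equals $2^{1-n},2^{2-n},\ldots,1,2$, up to errors at most $2^n(\delta+2r)\le1/8$. So there are $n$ visits to stage 7, followed by stage 8, where $S=0$. The statements on the cycles and on the role of $\Psi$ follow.

As long as $\omega$ acts as the identity, each of $\zeta,\zeta'$ has the form $\sum_{j=0}^k2^{k-j}\xi_j$, where the $\xi_j$ are $u$-parts of errors. The two sums involve different noises. For Gaussian noises, their coordinates are independent, centered and Gaussian, with standard deviations in $[(2\ell)^{-1},2\ell^{-1}]$. The intermediate values have smaller variances, so they leave $[-\frac12,\frac12]$ with negligible probability. Hence the law of $(\zeta,\zeta')$ under $\tilde\Pb$ is at negligible distance from this Gaussian law.

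Finally, $Y_*=A+bv$, where the last noise $v$ is independent of $A$. The density of $bv$ is at most $b^{-d}$ and vanishes outside $\{|y|\le b\ell\}$. By \eqref{Yo}, the density of $Y_*$ at $y$ is at most
\[
b^{-d}\,\tilde\Pb\left(|A-y|\le b\ell\right)\le b^{-d}\,\tilde\Pb\left(|Y^\circ-y|\le2b\ell^{27}\right)\le C\ell^{28d}\le\ell^{30d}.\qedhere
\]
\end{proof}

\subsection{Reading and magnification}

Let $Y_{**}$ be the state at the last visit to stage 7 in a cycle. By the {\it observation of} $Y_t$ we mean $X_{t+1}$.

\begin{lemma}\label{L4}
Suppose that
\begin{equation}\label{n}
\sigma\ge b\ell^{33},\qquad2^n\le\frac\sigma{b\ell^{32}}<2^{n+1}.
\end{equation}
There is a statistic $\hat Y$ with $\tilde\Pb(|\hat Y-Y_*|\le b\ell^{33})\ge1/2$. It uses only the $u$-components of the observations of the cycle, up to and including the observation of $Y_{**}$.
\end{lemma}

\begin{proof}
Fix one coordinate of $u$ and one of the stages 3 and 7. Let $u_0,\ldots,u_{n-1}$ be the values of this coordinate at the visits to this stage. Then $u_{j+1}=\omega(q(u_j))+\xi_j$, where the $\xi_j$ are bounded by $r$ and independent of each other and of $u_0$. By the proof of Lemma \ref{L3}, at a negligible cost we may assume that $|u_0|\le3/4$ and that $u_0$ has density at most $C\ell$.

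Put $\gamma=\ell^{-5}$ and $\GG=\{u:\gamma\le|u|\le1-\gamma\}$. We first show that
\begin{equation}\label{good}
\tilde\Pb\left(u_0,\ldots,u_{n-1}\in\GG\right)\ge1-C\ell^{-1/2}.
\end{equation}
Since $q(\cos\alpha)=\cos2\alpha$, the density $f(u)=\pi^{-1}(1-u^2)^{-1/2}$ on $(-1,1)$ is invariant under $q$. For $u\in\GG$ and $|\xi|\le r$ we have $f(u-\xi)\le(1+2r/\gamma)f(u)$, where $r/\gamma\le\ell^{-4}$. By induction, the law of $u_j$ restricted to the event $\{u_0,\ldots,u_j\in\GG\}$ has density at most
\[
C\ell\,(1+2r/\gamma)^jf\le C\ell f .
\]
A first exit from $\GG$ at step $j+1$ requires $q(u_j)$ to be within $2\gamma$ of $\{-1,0,1\}$. Its probability is therefore at most $C\ell\sqrt\gamma$. Also $\tilde\Pb(u_0\notin\GG)\le C\ell\gamma$. Summing over $j<n\le2\ell$ proves \eqref{good}.

Let $\bar u_j$ be the average of this coordinate over the observations of the $H+1$ states ending with the visit in question. It differs from $u_j$ by at most $r+\sigma|\bar w_j|$, where $\bar w_j$ is centered Gaussian with variance $(H+1)^{-1}$. We have $r\le\sigma\gamma/4$ and $\tilde\Pb(|\bar w_j|>\gamma/4)\le2e^{-\ell/32}$. So with probability at least $1/2$,
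\[
u_j\in\GG,\qquad|\bar u_j-u_j|\le\sigma\gamma/2\qquad(0\le j<n)
\]
for all coordinates and both stages simultaneously. We work on this event. In particular, $\bar u_j$ and $u_j$ have the same sign.

Let $\hat u_{n-1}$ be the projection of $\bar u_{n-1}$ on $[-1,1]$, and define backwards
\[
\hat u_j={\rm sgn}(\bar u_j)\sqrt{(1+\hat u_{j+1})/2}.
\]
The true values satisfy the same relation with $u_{j+1}-\xi_j$ in place of $\hat u_{j+1}$. Each inverse branch of $q$ halves distances in the variable $\arccos u$. The function $\arccos$ is $\gamma^{-1}$-Lipschitz on $\{|u|\le1-\gamma/2\}$. Hence the errors $\epsilon_j=|\arccos\hat u_j-\arccos u_j|$ satisfy
\[
\epsilon_{n-1}\le\sigma/2,\qquad\epsilon_j\le\tfrac12\left(\epsilon_{j+1}+r/\gamma\right).
\]
It follows that $|\hat u_0-u_0|\le2^{-n}\sigma+r/\gamma\le3b\ell^{32}$.

The vectors of initial values at stages 3 and 7 are within $r$ of $\zeta$ and $\zeta'$ respectively. Substituting their estimates in the formula \eqref{Yo} for $Y^\circ$ gives the required $\hat Y$.
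\end{proof}

\begin{lemma}\label{L5}
In the truncated system, the variable $\eta=S^{(1)}(Y_{**})$ satisfies $|\eta-20|\le2^n(\delta+2r)$. Let two perturbations $\Psi,\Psi'$ satisfy \eqref{pert}, and drive both systems by the same noises. If $\epsilon=\Psi(Y_*)-\Psi'(Y_*)\ge0$, then $\eta-\eta'\ge2^{n-1}\epsilon$. Moreover, the corresponding states of the cycle up to $Y_{**}$ differ by at most $2^{n+1}\epsilon$, and only in the first coordinate.
\end{lemma}

\begin{proof}
The first bound follows from $|\eta-20|\le2^n\delta+\sum_{j=1}^n2^jr$. The two paths agree up to $Y_*$. At the next step their first coordinates differ by $\epsilon$. Then come $n$ waiting periods, each followed by a visit to stage 7 which doubles the difference. By Lemma \ref{L2}(ii), a complete waiting period multiplies the difference by a factor in $[e^{-Cr},e^{Cr}]$. At intermediate times the factor is at most $e^{Cr}$. It remains to note that $e^{Cnr}\le2$.
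\end{proof}

\section{Lower minimax bound}\label{S6}

\begin{theorem}\label{T2}
Let $d\ge2$ and $\beta\ge1$. There is $L_0=L_0(\beta,d)$ such that for $L\ge L_0$, all $T\ge1$, all $b,\sigma\in(0,1]$ and every adaptive filter $\bar m$,
\[
\sup_{S\in\Theta}\frac1T\sum_{t=1}^T\Ex_S\left\|\bar m_t-m(S,t)\right\|^2\ge c\,\ell^{-C}\left(\frac1T+\tau^2\varphi\right).
\]
\end{theorem}

\begin{proof}
By \eqref{triv}, it suffices to prove that ${\cal R}\ge c\ell^{-C}\tau^2\varphi$, and we may assume that $T\varphi>\ell^{70d}$. Put
\[
h_0=(T\varphi)^{-1/d},\qquad h=h_0\ell^{35}<\ell^{-35}.
\]
The three entries of the minimum in \eqref{phi} give, respectively,
\begin{equation}\label{h0}
h_0\ge T^{-1/d},\qquad h_0\ge s,\qquad h_0^\beta\ge b\sqrt\varphi .
\end{equation}

Fix a smooth function $\psi$ with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac34]^d$. For a finite collection of cubes $\Delta_i=y_i+[0,h)^d$ of a grid of mesh $h$, put
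\[
\psi_i(y)=\psi\left(\frac{y-y_i}h\right),\qquad\Psi_\theta=\delta\sum_i\theta_i\psi_i,\qquad\theta_i=\pm1 .
\]
We will always have $\delta\le h^\beta$, so the H\"older norm of $\Psi_\theta$ is bounded by a constant depending only on $\beta$ and $d$. Consequently there is $L_0(\beta,d)$ such that all maps used below belong to $\Theta(\beta,L_0)$, after the translation mentioned in Section \ref{S5}.

Let $\theta^i$ denote $\theta$ with the sign of $\theta_i$ changed, and let ${\rm Av}$ be the uniform average over $\theta$. We only bound the error in the first coordinate. As the target is bounded, we may assume that $f_t=\bar m_t^{(1)}$ satisfies $|f_t|\le C$.

{\it Step 1: the case $b>\ell^{-33}$.} Here the usual regression argument suffices. By \eqref{h0}, both $s$ and $T^{-\beta/d}$ are at most $h_0<b$. So $s=\sigma$ and $\tau=b$. Take $\lfloor b/h\rfloor^d$ cubes in $[0,b]^d$ and put
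\[
S_\theta=\Psi_\theta e_1,\qquad\delta=b\sqrt\varphi\,\ell^{-35d}.
\]
The density of $Y_t$, $t\ge1$, is at most $b^{-d}$, and $\Psi_\theta(0)=0$. So \eqref{KL} gives
\[
K(S_\theta,S_{\theta^i})\le2T(\delta/b)^2(h/b)^d\le2\ell^{-2d}.
\]
In particular, the minimum of the two laws of the observations has mass at least $1/2$.

For $t\ge2$, given $X^{t-1}$ and $Y_{t-2}$, the vector $X_t$ is Gaussian with mean $S_\theta(Y_{t-2})$ and covariance $(b^2+\sigma^2)I_d$. Its density on $[0,b]^d$ is at least $cb^{-d}$. Pairing $\theta$ with $\theta^i$ in the $i$-th term, we obtain
\[
{\rm Av}\,\Ex_\theta\left(f_t-\Psi_\theta(X_t)\right)^2\ge cb^{-d}\sum_i{\rm Av}\,\Ex_\theta\int_{\Delta_i}\left(f_t(X^{t-1},y)-\delta\theta_i\psi_i(y)\right)^2{\rm d}y\ge c\delta^2 .
\]
On the other hand, by Jensen's inequality,
\[
\Ex_\theta\left(m^{(1)}(S_\theta,t)-\Psi_\theta(X_t)\right)^2\le\Ex_\theta\left(\Psi_\theta(Y_{t-1})-\Psi_\theta(X_t)\right)^2\le C\frac{\delta^2\sigma^2}{h^2}\le C\ell^{-70}\delta^2 .
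\]
Hence ${\cal R}\ge c\delta^2=c\ell^{-70d}\tau^2\varphi$.

{\it Step 2: choice of the system for $b\le\ell^{-33}$.} We use $S_\theta=S_0+\Psi_\theta e_1$, with all cubes of the grid which lie in $\BB$. The grid will be fixed below. In each cycle we mark one state, and we distinguish three cases.
\begin{itemize}
\item[(A)] $\tau=T^{-\beta/d}$. Then $\varphi=1$. Put $\delta=\tau$, $n=5$, $G=1$, and mark $Y_*$.
\item[(B)] $\tau>T^{-\beta/d}$ and $\sigma<b\ell^{33}$. Put $\delta=b\sqrt\varphi$, $n=5$, $G=1$, and mark $Y_*$.
\item[(C)] $\tau>T^{-\beta/d}$ and $\sigma\ge b\ell^{33}$. Put $\delta=b\sqrt\varphi$, define $n$ by \eqref{n}, put $G=2^n$, and mark $Y_{**}$.
\end{itemize}
In all cases $5\le n\le2\ell$ and, using \eqref{h0},
\begin{equation}\label{par}
\delta\le h^\beta,\qquad\min(1,\delta^2/b^2)\le\varphi,\qquad G\delta\ge\ell^{-33}\tau\sqrt\varphi .
\end{equation}
Condition \eqref{pert} holds in cases (A) and (B) because $h$ and $r$ are small. In case (C) it follows from
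\begin{equation}\label{range}
2^n(\delta+2r)\le3Gr\le3\sigma\ell^{-8}.
\end{equation}

Let $O$ consist of the observations of a cycle up to and including that of the marked state. Let $\eta^\theta$ be the value of $S_\theta^{(1)}$ at the marked state. Denote by $Q_\theta$ the law of $O$ in the truncated system, and put $\mu_\theta(O)=\tilde\Ex_\theta(\eta^\theta\,|\,O)$.

In case (C), let $\hat Y$ be the statistic of Lemma \ref{L4}; here $h\ge b\ell^{35}$. In cases (A) and (B), let $\hat Y$ be the observation of $Y_*$; here $\sigma\le h\ell^{-2}$ by \eqref{h0}. Thus in every case $\hat Y$ is a function of $O$, and
\[
\tilde\Pb\left(|\hat Y-Y_*|<h/4\right)\ge1/2 .
\]
By Lemma \ref{L3}, the pair $(\hat Y,Y_*)$, as a function of the noises, depends neither on $\theta$ nor on the grid.

If the grid is shifted uniformly at random, then $Y_*$ falls in the central part $y_i+h[\frac14,\frac34]^d$ of its cube with probability $2^{-d}$. This cube lies in $\BB$. So we can fix a grid for which the disjoint events $A_i=\{\hat Y\in\Delta_i\}$ satisfy
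\begin{equation}\label{hit}
\sum_i\tilde\Ex\left[\1_{A_i}\psi_i(Y_*)\right]\ge2^{-d-1}.
\end{equation}

{\it Step 3: the optimal filters are separated.} Put $\nu_{\theta,i}=Q_\theta\wedge Q_{\theta^i}$. We claim that for every $\theta$
\begin{equation}\label{sep}
\sum_i\int_{A_i}\left(\mu_\theta-\mu_{\theta^i}\right)^2{\rm d}\nu_{\theta,i}\ge c\,(G\delta)^2 .
\end{equation}
Drive all the truncated systems by the same noises. Then
\[
\theta_i\left(\eta^\theta-\eta^{\theta^i}\right)\ge G\delta\,\psi_i(Y_*).
\]
This is immediate in cases (A) and (B), and it follows from Lemma \ref{L5} in case (C). The events $A_i$ are determined by $O$ and are the same for all $\theta$. Hence, by \eqref{hit},
\begin{equation}\label{mean}
\sum_i\theta_i\left[\int_{A_i}(\mu_\theta-20)\,{\rm d}Q_\theta-\int_{A_i}(\mu_{\theta^i}-20)\,{\rm d}Q_{\theta^i}\right]\ge2^{-d-1}G\delta .
\end{equation}

We now replace both measures in the $i$-th term by $\nu_{\theta,i}$. In cases (A) and (B) nothing changes, since $Q_\theta$ does not depend on $\theta$.

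In case (C), condition on the state noises. The two laws of $O$ are then Gaussian, with covariance $\sigma^2$ times the identity. By Lemma \ref{L5}, their means are at Euclidean distance at most $4\sqrt N\,G\delta\,\psi_i(Y_*)$. The $L_1$ distance between these laws is at most this number divided by $\sigma$. As $\sum_i\psi_i\le1$, we get
\[
\sum_i\|Q_\theta-Q_{\theta^i}\|_1\le4\sqrt N\,G\delta/\sigma .
\]
By Lemma \ref{L5} and \eqref{range}, $|\mu_\theta-20|\le3\sigma\ell^{-8}$ for all $\theta$. So the replacement changes the left side of \eqref{mean} by at most
\[
12\,\ell^{-8}\sqrt N\,G\delta\le12\,\ell^{-3/2}G\delta .
\]

In all cases, therefore,
\[
\sum_i\int_{A_i}|\mu_\theta-\mu_{\theta^i}|\,{\rm d}\nu_{\theta,i}\ge2^{-d-2}G\delta .
\]
Since $\sum_i\nu_{\theta,i}(A_i)\le\sum_iQ_\theta(A_i)\le1$, the Cauchy--Schwarz inequality gives \eqref{sep}.

{\it Step 4: the signs cannot be learned.} We use the first $J=\lfloor T\ell^{-70d}\rfloor$ cycles. Note that $J\ge\frac12T\ell^{-70d}$ and $JN\le T$. Let $V_i$ be the number of visits of the hidden process to $\Delta_i$ up to time $JN$. In the truncated system only $Y_*$ can lie in $\Delta_i$. So in the original system, by Lemma \ref{L3}, $\Ex_\theta V_i\le J\ell^{30d}h^d$ up to a negligible term.

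Consider the laws of the hidden path up to time $JN$ under $\theta$ and $\theta^i$ in the original system. As in \eqref{KL}, the information between them is at most $2\delta^2b^{-2}\,\Ex_\theta V_i$. Their $L_1$ distance is also at most $2\,\Ex_\theta V_i$, because paths driven by the same noises agree until the first visit to $\Delta_i$. By \eqref{par},
\[
J\ell^{30d}h^d\min(1,\delta^2/b^2)\le\ell^{-5d}\,T\varphi\,h_0^d=\ell^{-5d}.
\]
We use the first bound and Pinsker's inequality if $\delta\le b$, and the second bound otherwise. In both cases the $L_1$ distance is at most $C\ell^{-5d/2}$. The same then holds for the observations, and for the truncated systems.

Fix $j\le J$. Let $R_\theta$ be the law, in the truncated system, of $X_1$ and the observations of the cycles $1,\ldots,j-1$. We have shown that $R_\theta\wedge R_{\theta^i}$ has mass at least $1/2$.

{\it Step 5: conclusion.} Let $t$ be the deterministic time such that, in the truncated system, $Y_{t-1}$ is the marked state of cycle $j$. By Lemma \ref{L3}, the law of $X^t$ under $\tilde\Pb_\theta$ is $R_\theta\otimes Q_\theta$. The conditional expectation of $\eta=S_\theta^{(1)}(Y_{t-1})$ given $X^t$ is $\mu_\theta(O)$.

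On the event $A_i$, pair $\theta$ with $\theta^i$ and use $(f-\mu)^2+(f-\mu')^2\ge\frac12(\mu-\mu')^2$. Both laws of $X^t$ are at least $(R_\theta\wedge R_{\theta^i})\otimes\nu_{\theta,i}$. So Step 4 and \eqref{sep} give
\begin{equation}\label{Ass}
{\rm Av}\,\tilde\Ex_\theta\left(f_t-\mu_\theta(O)\right)^2\ge\frac18\,{\rm Av}\sum_i\int_{A_i}\left(\mu_\theta-\mu_{\theta^i}\right)^2{\rm d}\nu_{\theta,i}\ge c\,(G\delta)^2 .
\end{equation}

In the original system, $m^{(1)}(S_\theta,t)$ is the best mean square predictor of $\eta$ from $X^t$. Hence
\[
\Ex_\theta\left(f_t-m^{(1)}(S_\theta,t)\right)^2\ge\Ex_\theta\left[(f_t-\eta)^2-(\mu_\theta(O)-\eta)^2\right].
\]
The integrand on the right is bounded, so replacing $\Ex_\theta$ by $\tilde\Ex_\theta$ has a negligible effect. After this replacement the right side equals $\tilde\Ex_\theta(f_t-\mu_\theta(O))^2$.

Thus each of the $J$ cycles contributes at least $c(G\delta)^2$ to the averaged sum of risks. By \eqref{par},
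\[
{\cal R}\ge c\,\frac JT\,(G\delta)^2\ge c\,\ell^{-70d-66}\,\tau^2\varphi .\qedhere
\]
\end{proof}

\begin{remark}
Some condition on $L$ is necessary in Theorem \ref{T2}. For small $L$, all maps in $\Theta$ are contractions with constant $1/2$. Driving two systems by the same state noises then gives \eqref{KL} with $C\sigma^{-2}$ in place of $(2b^2)^{-1}$. For $\sigma=1$, the proof of Theorem \ref{T1} yields ${\cal R}\le C\ell^CT^{-2\beta/(2\beta+d)}$ for every $b$. So the loss of all polynomial rates at $b=T^{-\beta/d}$ does not occur for such contractions.
\end{remark}

\begin{remark}
The construction of Section \ref{S5} needs one coordinate to hold a number while another displays digits. We do not know whether the lower bound in \eqref{main} holds for all noise levels when $d=1$. The powers of $\ell$ in the two theorems do not match, and we have not tried to optimize them. The filter \eqref{filter} uses the values of $T,b,\sigma,\beta,L$ and very large nets, and we make no claim that it can be computed efficiently.
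\end{remark}

\end{document}
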